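\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\def\Z{\mathbb Z}\def\R{\mathbb R}\def\E{\mathbb E}\def\Prob{\mathrm P}
\def\KK{\mathcal K}\def\LL{\mathcal L}\def\FF{\mathcal F}\def\CC{\mathcal C}
\def\UE{\widehat U}\def\one{\mathbf 1}\def\ep{\varepsilon}

\begin{document}
\title{Deconvolution of multiple integrators with quantized input:\\ limits of the One State and $n$ States algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The One State and Two States algorithms of Fagnani and Fosson estimate on line the binary input of an integrator from noisy samples of its output. We study how far this approach extends to polynomial kernels with nonzero integral over the first sampling period, for Gaussian noise and i.i.d.\ inputs on equally spaced levels. For the One State algorithm we obtain a complete classification of the nonconstant kernels, and it does not depend on the noise variance. On the double integrator, the long-run error rate is within a constant factor of the zero-delay optimum if the input has three or more levels, and is no better than guessing if it has two. For kernels of degree at least two it is never better than guessing. If such a kernel is nonnegative, as for the triple integrator, the same holds with any fixed number of states.
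\end{abstract}

\section{Introduction}
Deconvolution asks for the input $u$ of the system
\begin{equation}\label{conv}
x(t)=\int_0^t\KK(t-s)u(s)\,ds,
\end{equation}
given noisy samples of $x$. If $u$ is piecewise constant with finitely many levels, this is a decoding problem, solved optimally by the BCJR algorithm \cite{bcjr} on a trellis that grows with time. Fagnani and Fosson \cite{ff} (see also \cite{ff15}) proposed to run only the forward recursion and to keep only the $n$ most probable states. For $\KK=1$ and uniform bits, they proved that the state error of the One State algorithm is a positive recurrent Markov chain at every noise level. They obtained a similar result for $n=2$, and deduced the asymptotic error rates. The One State algorithm was then used for fault detection in multidimensional systems \cite{fos10} and analyzed for other scalar systems \cite{fos13}.

In communications, these algorithms correspond to decision feedback equalization and to the forward pass of M-BCJR \cite{fa}. On a channel with finite impulse response, decision feedback recovers from an error in finite mean time, and error propagation costs at most a constant factor \cite{dmm}. The reason is that the channel forgets old errors. An integrator forgets nothing, and \cite{ff} shows that the decoder recovers all the same.

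We ask how far this remains true for chains of integrators, that is, for polynomial kernels. For uniform bits, and with $\int_0^1\KK\ne0$ at unit sampling time, the answer is as follows. Up to a scalar factor, the One State algorithm has asymptotic bit error rate below $1/2$ \emph{if and only if $\KK=1$ or $\KK(t)=t+b$ with $b>0$}. The double integrator $\KK(t)=t$ lies exactly on the boundary: the decoder recovers infinitely often, yet its error rate tends to $1/2$ however weak the noise is. The boundary moves with the source, and a third input level is enough to bring the double integrator to the good side. For nonnegative kernels of degree at least two, we prove that no fixed number of states does better than guessing.

Two sets of ideas come from elsewhere. A decoder that is far from the true state acts as a relay controller, and it is known that relay or saturated linear feedback cannot globally stabilize three or more integrators \cite{fuller,sy}. Our Lemma \ref{swing} is a robust form of that instability; the additional work is to show that a list of $n$ weighted states obeys the same law. For two integrators, the damping of the relay and the heating due to the random input are of the same order. We compare them using Lamperti's method \cite{lam} and a corrected energy, in the spirit of \cite{hairer}. To our knowledge, the resulting thresholds and the lower bound for $n$ states are new.

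Section 2 describes the model. Section 3 recalls the algorithms and states the results, which are proved in Section 4. The longer computations are in the Appendix.

\subsection{Notation}
The coordinates of $z\in\R^m$ are $z^{(1)},\dots,z^{(m)}$, and $|z|=\max_i|z^{(i)}|$. We write $\one$ for indicators and put $\sgn0=-1$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the kernel, the source, the noise variance and the number of states.

\section{Statement of the problem}
\subsection{The system}
The sampling time is $1$, and $u(t)=U_k$ on $[k,k+1)$. By (\ref{conv}), the output samples are
\[
X_k=\sum_{i<k}h_{k-1-i}U_i,\qquad h_j=\int_j^{j+1}\KK(t)\,dt .
\]
The following assumptions hold throughout.
\begin{assumption}\label{A1}
$\KK$ is a real polynomial of degree $m-1$ with leading coefficient $1/(m-1)!$, and $h_0\neq0$.
\end{assumption}
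The leading coefficient is only a normalization, since scaling $\KK$ amounts to scaling the noise. If $h_0$ were zero, $X_{k+1}$ would not depend on $U_k$.
\begin{assumption}
The $U_k$ are i.i.d.\ on $\{0,\dots,M\}$, $M\ge1$, and $p_u=\Prob(U_k=u)>0$ for every $u$.
\end{assumption}
\begin{assumption}
We observe $Y_k=X_k+N_k$, $k\geq1$. The $N_k$ are i.i.d.\ centered Gaussian with variance $\sigma^2>0$, independent of the input.
\end{assumption}
Let $\mu$ and $\beta$ be the mean and the variance of $U_k$, and put
\[
\xi_k=U_k-\mu,\qquad \rho=\frac{\beta}{\mu(M-\mu)} .
\]
Since $\mu(M-\mu)-\beta=\E[U_k(M-U_k)]$, we have $\rho=1$ if $M=1$, and $0<\rho<1$ if $M\geq2$. We denote by $\FF_k$ the $\sigma$-field generated by $U_0,\dots,U_{k-1},N_1,\dots,N_k$.

The state $S_k\in\Z^m$ consists of the iterated sums of the input:
\[
S_0=0,\qquad S_{k+1}=AS_k+BU_k,
\]
where $B=(1,0,\dots,0)^{\mathsf T}$, $(Az)^{(1)}=z^{(1)}$, and $(Az)^{(i)}=z^{(i)}+z^{(i-1)}$ for $i>1$. Write $h_j=\sum_{i=1}^mc_i\binom j{i-1}$, so that $c_m=1$, and let $\ell(z)=\sum_ic_iz^{(i)}$. Then $\ell(A^jB)=h_j$ and $X_k=\ell(S_k)$. The free response
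\[
\pi_z(j)=\ell(A^jz)=\sum_{i<m}\binom ji\,\ell\big((A-I)^iz\big),\qquad j\in\Z,
\]
is a polynomial in $j$. By triangularity, $z\mapsto\pi_z$ is a linear isomorphism onto the polynomials of degree less than $m$.

\subsection{Error evaluation}
A decoder is \emph{causal} if its estimate $\UE_k$ is a function of $Y_1,\dots,Y_{k+1}$; this is the zero-delay case of \cite{ff}. Its error rate is
\[
\Prob_K(e)=\frac1K\sum_{k<K}\Prob(\UE_k\ne U_k).
\]
Let $P_*(\sigma)$ be the least error probability in estimating $U_0$ from $h_0U_0+N_1$. Revealing $\FF_k$ to the decoder shows that every causal decoder has $\Prob_K(e)\ge P_*(\sigma)$. The function $P_*$ is positive and nondecreasing, and $P_*(\sigma)=\exp(-(1+o(1))h_0^2/(8\sigma^2))$ as $\sigma\to0$. At the other extreme are the decoders that ignore the current input.

\begin{definition}
A decoder is \emph{blind} if there are $\FF_k$-measurable symbols $G_k$ such that $\frac1K\sum_{k<K}\Prob(\UE_k\neq G_k)\to0$.
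\end{definition}
Since $U_k$ is independent of $G_k$, a blind decoder has
\[
\liminf_{K\to\infty}\Prob_K(e)\geq1-\max_up_u,
\]
the error rate of guessing without measurements. For a uniform source, $\Prob_K(e)\to M/(M+1)$.

\section{Suboptimal causal decoding algorithms}
\subsection{The $n$ States algorithm}
The algorithm stores a list $\LL_k\subset\Z^m$ of at most $n$ \emph{survivors} with weights $\alpha_k$. It starts from $\LL_0=\{0\}$ and $\alpha_0(0)=1$. On receiving $Y_{k+1}$ it does the following.
\begin{enumerate}
\item For $s\in\LL_k$ and $0\le u\le M$, compute
\[
\Gamma_{k+1}(s,u)=p_u\exp\big(-(\ell(As+Bu)-Y_{k+1})^2/(2\sigma^2)\big).
\]
\item Output $\UE_k=\argmax_u\sum_{s\in\LL_k}\alpha_k(s)\Gamma_{k+1}(s,u)$.
\item Give each \emph{candidate} $s'=As+Bu$ the weight $\alpha_{k+1}(s')=\sum\alpha_k(s)\Gamma_{k+1}(s,u)$, where the sum is over the pairs $(s,u)$ leading to it.
\item Let $\LL_{k+1}$ consist of the $n$ heaviest candidates, or of all of them if there are fewer.
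\end{enumerate}
Ties are broken by any fixed rule. For $\KK=1$, uniform bits and $n=1,2$, these are the algorithms of \cite{ff}.

For $n=1$ we call the survivor $\widehat S_k$, and put $D_k=\widehat S_k-S_k$ and $E_k=\UE_k-U_k$. Then $D_{k+1}=AD_k+BE_k$, and $(D_k)$ is a Markov chain on $\Z^m$.

\subsection{Main results}
\begin{theorem}\label{T1}
Let $\KK(t)=t+b$, $h=h_0=b+\frac12\neq0$ and $n=1$. For every $\sigma>0$ the chain $(D_k)$ is irreducible, and it is
\begin{enumerate}
\item positive recurrent if $h>\rho/2$;
\item null recurrent if $\rho/6\le h\le\rho/2$;
\item transient if $h<\rho/6$.
\end{enumerate}
In the first case $P_*(\sigma)\le\lim_K\Prob_K(e)\le CP_*(\sigma)$, where $C$ depends only on $b$ and the source. In the other two cases the algorithm is blind.
\end{theorem}

\begin{theorem}\label{T2}
Let $\deg\KK\ge2$ and $\sigma>0$. The One State algorithm is blind. If $h_j>0$ for all $j\geq0$, in particular if $\KK\ge0$ on $[0,\infty)$, then the $n$ States algorithm is blind for every $n$.
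\end{theorem}

\begin{corollary}
Consider the One State algorithm with any $\sigma>0$.
\begin{enumerate}
\item For $\KK(t)=t$, it is blind if $M=1$, while $\lim_K\Prob_K(e)\le CP_*(\sigma)$ if $M\geq2$, with $C$ independent of $\sigma$.
\item For uniform bits, $\lim_K\Prob_K(e)<\frac12$ if $\KK=1$ or $\KK(t)=t+b$ with $b>0$. For every other kernel satisfying Assumption \ref{A1}, the limit is $\frac12$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\KK(t)=t$ we have $h=\frac12$, which exceeds $\rho/2$ exactly when $M\ge2$. With uniform bits, the decision in each state is a threshold test on $h_0U_k+N_{k+1}$ with error probability below $\frac12$. Positive recurrence therefore gives a limit below $\frac12$. For $\KK=1$ it is proved in \cite{ff}, and the other kernels are covered by the two theorems.
\end{proof}

These failures are due to the algorithms, and not to a lack of information. The next statement is an easy adaptation of \cite{dmm}, proved in Section \ref{app4}.
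\begin{proposition}\label{leak}
For every $\delta>0$ there is a causal decoder storing $O(m)$ real numbers such that $\sup_K\Prob_K(e)\le\exp(-(1-\delta)h_0^2/(8\sigma^2))$ for all sufficiently small $\sigma$.
\end{proposition}

The theorems concern $K\to\infty$ at fixed $\sigma$, and short simulations need not reveal them: the One State algorithm makes no error in $K$ steps with probability $(1-P_*(\sigma))^K$. We do not treat $n\ge2$ for kernels of degree one, or for kernels with some $h_j\le0$.

\section{Theoretic analysis}
\subsection{A criterion for blindness}
For $s\in\LL_k$ let $w_k(s)=\ell(A(s-S_k))$ be its prediction error. For $n=1$ we write $W_k=w_k(\widehat S_k)$. We have
\begin{equation}\label{res}
\ell(As+Bu)-Y_{k+1}=w_k(s)-N_{k+1}+h_0(u-U_k).
\end{equation}
Hence $\Gamma_{k+1}(s,u)$ is strictly monotone in $u$ once $|w_k(s)-N_{k+1}|\geq R$, for a constant $R$ that is uniform over bounded ranges of $\sigma$. If $h_0>0$, this gives
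\begin{equation}\label{sat}
\begin{aligned}
w_k(s)-N_{k+1}\ge R\ \text{ for all }s\in\LL_k&\ \Longrightarrow\ \UE_k=0,\\
w_k(s)-N_{k+1}\le-R\ \text{ for all }s\in\LL_k&\ \Longrightarrow\ \UE_k=M.
\end{aligned}
\end{equation}
If $h_0<0$, the symbols $0$ and $M$ are exchanged. Put $d_k=\max_{s\in\LL_k}|s-S_k|$.

\begin{lemma}\label{crit}
Suppose that $\frac1K\sum_{k<K}\Prob(d_k\le\Lambda)\to0$ for every $\Lambda$, and that
\begin{equation}\label{tight}
\lim_{\Lambda\to\infty}\limsup_{k\to\infty}\Prob(\diam\LL_k>\Lambda)=0 .
\end{equation}
Then the algorithm is blind.
\end{lemma}
\begin{proof}
Let $G_k\in\{0,M\}$ be the symbol that (\ref{sat}) associates with the sign of $w_k(s)$, where $s$ is the lexicographically first survivor. Fix $\Lambda$ and an integer $L$. Call $k$ \emph{lost} if all the $w_k(s)$ have the same sign and modulus at least $\Lambda$. At a lost time, $\UE_k=G_k$ unless $|N_{k+1}|>\Lambda-R$.

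Suppose $\diam\LL_k\le\Lambda$, and take $z=s-S_k$ with $s\in\LL_k$ and $|z|=d_k$. For $0\le j<L$, every $s'\in\LL_{k+j}$ satisfies $w_{k+j}(s')=\pi_z(j+1)+O_{L,\Lambda}(1)$. If $m$ of these $L$ times are not lost, then $\pi_z$ is bounded at $m$ points, and interpolation gives $d_k=O_{L,\Lambda}(1)$. Averaging over $k$, we find that $\limsup_K\frac1K\sum_{k<K}\Prob(\UE_k\ne G_k)$ is at most
\[
\frac{m-1}L+\limsup_k\Prob(\diam\LL_k>\Lambda)+\Prob(|N_1|>\Lambda-R).
\]
Let $L$ and $\Lambda$ tend to infinity.
\end{proof}

For $n=1$, condition (\ref{tight}) is trivial. We first dispose of the case $h_0<0$.

\begin{lemma}\label{neg}
If $n=1$, $m\geq2$ and $h_0<0$, then all states of $(D_k)$ are transient and the algorithm is blind.
\end{lemma}
\begin{proof}
Start from $D_0=z$ and let $T$ be large. With positive probability, $U_k=0$ and $\UE_k=M$ for $k<T$, and $|N_{k+1}|\le k$ for $k\ge T$. We claim that then $E_k\geq0$ for all $k$. Indeed, $h_j\ge cj^{m-1}$ for all but finitely many $j$. So if the claim holds before a time $k\ge T$, then
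\[
W_k=\pi_z(k+1)+\sum_{i<k}h_{k-i}E_i\geq(cT-C_z)k^{m-1}\geq R+k,
\]
and $\UE_k=M$. Thus $W_k\to\infty$ with positive probability, and $z$ is transient. As $z$ is arbitrary, $|D_k|\to\infty$ almost surely, and Lemma \ref{crit} applies.
\end{proof}

\subsection{The One State algorithm for kernels of degree one}
We prove Theorem \ref{T1}. Put $V_k=D_k^{(1)}$. Then $W_k=D_k^{(2)}+(1+h)V_k$, and
\begin{equation}\label{VW}
V_{k+1}=V_k+E_k,\qquad W_{k+1}=W_k+V_k+(1+h)E_k .
\end{equation}
From any state, a large noise sample can force $\UE_k=0$ or $\UE_k=M$, so each of $E_k=-1,0,1$ has positive probability. These moves connect every state, in both directions, with the line $V=0$. On this line the pair of moves $(\pm1,\mp1)$ shifts $W$ by $\pm1$. The chain is therefore irreducible.

If it is not positive recurrent, the mean fraction of time spent in any finite set tends to zero, and Lemma \ref{crit} gives blindness. By Lemma \ref{neg}, we may assume $h>0$ from now on.

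\subsubsection{The energy}
Define
\[
a_k=\begin{cases}\mu&\text{if }W_k>0,\\ \mu-M&\text{if }W_k\le0,\end{cases}
\qquad H_k=\tfrac12V_k^2+a_kW_k .
\]
The energy $H$ vanishes only at the origin and has finite sublevel sets. When $|W_k|$ is large, (\ref{sat}) typically gives $E_k=-a_k-\xi_k$, so the error moves like a randomly forced particle in a V-shaped well. We average over many oscillations. Given the initial state, let
\[
v=\sqrt{2H_0},\qquad T=\lceil v^{21/20}\rceil,\qquad\theta=\min\{k:|H_k-H_0|>v^{8/5}\},
\]
and $\Delta=H_{T\wedge\theta}-H_0$.

\begin{proposition}\label{avg}
Let $\kappa=\beta/2-h\mu(M-\mu)$ and fix $\sigma_0$. As $v\to\infty$, uniformly in the initial state and in $\sigma\le\sigma_0$, we have $|\Delta|\le2v^{8/5}$, $\Prob(\theta\le T)\to0$, and
\[
\E\Delta=T\big(\kappa+O(v^{-1/20})\big),\qquad
\E\Delta^2=TH_0\big(\tfrac23\beta+O(v^{-1/20})\big).
\]
\end{proposition}
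The proof is in Section \ref{app1}.

\subsubsection{Recurrence and transience}
Put $\lambda=3\kappa/\beta=\frac32-3h/\rho$. The three cases of Theorem \ref{T1} are $\lambda<0$, $0\le\lambda\le1$ and $\lambda>1$. Each function $g$ used below satisfies $x|g''(y)|+x^2|g'''(y)|=O(|g'(x)|)$ for $y\in[x/2,2x]$ and large $x$. Since $\E|\Delta|^3\le2v^{8/5}\E\Delta^2$, Taylor's formula at $x=H_0$ gives
\begin{equation}\label{gen}
\E g(x+\Delta)-g(x)=\frac{\beta T}3\Big(\lambda g'(x)+xg''(x)+O\big(x^{-1/40}|g'(x)|\big)\Big).
\end{equation}
Fix a large $H_*$, let $\mathcal S=\{H\le H_*\}$, and start the chain outside $\mathcal S$. Put $t_0=0$, and let $t_{i+1}-t_i$ be the time $T\wedge\theta$ for the chain restarted at $t_i$. Let $T_i$ be the corresponding value of $T$. We stop at the first index $\iota$ with $D_{t_\iota}\in\mathcal S$. By Proposition \ref{avg}, the origin is not visited before $t_\iota$, and $\E[t_{i+1}-t_i\mid\FF_{t_i}]\geq T_i/2$ on $\{i<\iota\}$.

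\emph{Positive recurrence for $\lambda<0$.} The stopped process $H_{t_i}+|\kappa|t_i/2$ is a supermartingale. Hence
\begin{equation}\label{ret}
\E t_\iota\le2H_0/|\kappa| .
\end{equation}
Thus the finite set $\mathcal S$ has finite mean return times, and the chain is positive recurrent. The same $H_*$ works for all $\sigma\le\sigma_0$.

\emph{No positive recurrence for $\lambda\ge0$.} Take $g(x)=x-x^{79/80}$. Then $g'>0$, and $xg''(x)=cx^{-1/80}$ dominates the error in (\ref{gen}). So $Q_i=g(H_{t_i})$ is a submartingale until $\iota$. Its increments are at most $Q_i/2$ in modulus, and have conditional second moment at most $CQ_iT_i$. For the bounded increasing function $\phi_L(x)=L(1-e^{-x/L})$, Taylor's formula gives
\[
\E[\phi_L(Q_{i+1})-\phi_L(Q_i)\mid\FF_{t_i}]\geq-CT_i\,\frac{Q_i}L\,e^{-Q_i/(2L)}\qquad\text{on }\{i<\iota\}.
\]
If the chain were positive recurrent, we would have $\E\sum_{i<\iota}T_i\le2\E t_\iota<\infty$. Summing over $i$ would give
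\[
g(H_*)\geq\E\phi_L(Q_\iota)\ge\phi_L(Q_0)-C\,\E\sum_{i<\iota}T_i\,\frac{Q_i}L\,e^{-Q_i/(2L)} .
\]
As $L\to\infty$, the last term vanishes by dominated convergence. This yields $g(H_*)\geq g(H_0)$, a contradiction.

\emph{Recurrence for $\lambda\le1$.} For $g(x)=\log\log x$ we have $\lambda g'+xg''\le-1/(x\log^2x)$. So the stopped process $g(H_{t_i})$ is a nonnegative supermartingale, and cannot tend to infinity. If the chain were transient, $H_k$ would tend to infinity, which forces $\iota<\infty$ almost surely from every state. Then $\mathcal S$ would be visited infinitely often, a contradiction.

\emph{Transience for $\lambda>1$.} Take $g(x)=x^{-\eta}$ with $0<\eta<\lambda-1$. By (\ref{gen}), the stopped process $g(H_{t_i})$ is again a nonnegative supermartingale. Hence $\Prob(\iota<\infty)\le(H_*/H_0)^\eta<1$, and the origin is missed with positive probability.

\subsubsection{The error rate}
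It remains to prove the upper bound $CP_*(\sigma)$ when $\lambda<0$. For $\sigma\geq1$ it is trivial, because $P_*(\sigma)\ge P_*(1)$. Let $\sigma\le1$. The constants in this paragraph do not depend on $\sigma$.

By (\ref{res}), $\UE_k=0$ whenever $W_k\geq h(U_k-\frac12)$ and $N_{k+1}\le-C\sigma^2$. The last event has probability at least $c$, and a symmetric statement holds for $\UE_k=M$. So each of the following moves has probability at least $c$:
\[
E_k=0\ \text{ always};\qquad E_k=-1\ \text{ if }W_k\geq h/2;\qquad E_k=1\ \text{ if }W_k\le-h/2 .
\]
These moves lead to the origin from every state outside $\mathcal A=\{V=0,\ 0<|W|<h/2\}$. Indeed, if $V=0$ and $W=j\geq h/2$, use $-1$, then $0$ for $j-1$ steps, which gives $W=-h$, and then $+1$. If $V>0$, use $0$ until $W$ is large and then $-1$ for $V$ steps, which leads to the previous case. The other cases are symmetric. From a state of $\mathcal A$, the chain does not move until the next error, and that error takes it out of $\mathcal A$.

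Take $H_*$ so large that $\mathcal S$ contains $\mathcal A$ and the successors of the origin. From a state of $\mathcal S$, define a trial as follows: wait for an error if the state is in $\mathcal A$, run $L_0$ further steps, and then wait until the chain is in $\mathcal S$. For a suitable constant $L_0$, each trial visits the origin with probability at least $c^{L_0}$. By (\ref{ret}), its expected number of errors is bounded. So from any state of $\mathcal S$, the expected number of errors before reaching the origin is at most $C$.

At the origin the error probability is exactly $P_*(\sigma)$, and the chain stays there if no error occurs. A cycle between two visits to the origin therefore contains at most $(1+C)P_*(\sigma)$ errors on average, and lasts at least one step. The renewal-reward theorem completes the proof of Theorem \ref{T1}.\qed

\subsection{The $n$ States algorithm for kernels of higher degree}
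We prove Theorem \ref{T2}. In view of Lemma \ref{neg}, we assume that $m\geq3$, and that either all $h_j$ are positive, or $n=1$ and $h_0>0$. We verify the two hypotheses of Lemma \ref{crit}.

\subsubsection{Lines of survivors}
The \emph{parent} of $s'\in\LL_{t+1}$ is a pair $(s,u)$ giving the largest of the at most $M+1$ terms of $\alpha_{t+1}(s')$. A \emph{line} is a sequence $s_t\in\LL_t$, with inputs $u_t$, in which $(s_t,u_t)$ is the parent of $s_{t+1}$. Its error $z_t=s_t-S_t$ satisfies $z_{t+1}=Az_t+B(u_t-U_t)$. Every survivor ends a line starting at time $0$, and by K\"onig's lemma there is an infinite line.

Define the cost $J_t(s)=-2\sigma^2\log\alpha_t(s)$ and the residual $r_t(s)=\ell(s)-Y_t$. There is a constant $C_0$ such that, for $s\in\LL_t$ and $s'=As+Bu$,
\begin{align}
J_{t+1}(s')&\le J_t(s)+r_{t+1}(s')^2+C_0,\label{up}\\
J_{t+1}(s')&\ge J_t(s)+r_{t+1}(s')^2-C_0\quad\text{if $(s,u)$ is the parent of $s'$.}\label{down}
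\end{align}
A line with large residuals behaves like the One State algorithm, up to $n-1$ exceptions.

\begin{lemma}\label{relay}
There is a constant $C_1$ with the following property. If a line has $r_t(s_t)\geq C_1(t_2-t_1)^{m-1}$ for $t_1<t\le t_2$, then at most $n-1$ of the inputs $u_{t_1},\dots,u_{t_2-1}$ differ from $0$. If instead $r_t(s_t)\le-C_1(t_2-t_1)^{m-1}$ there, at most $n-1$ of them differ from $M$.
\end{lemma}
\begin{proof}
By symmetry we prove the first claim. For $n=1$ it follows from (\ref{res}) and (\ref{sat}). Otherwise, suppose $u_i>0$ with $t_1\le i<t_2$. Lower this input by one and keep all the others. This produces states $\tilde s_t=s_t-A^{t-1-i}B$ for $t>i$, and
\[
r_t(s_t)^2-r_t(\tilde s_t)^2=h_{t-1-i}\big(2r_t(s_t)-h_{t-1-i}\big)>2C_0\qquad(i<t\le t_2)
\]
if $C_1$ is large, because $c\le h_j\le C(1+j)^{m-1}$. Start from $\tilde s_i=s_i$ and apply (\ref{up}) and (\ref{down}) inductively. Each $\tilde s_t$ is a candidate with $J_t(\tilde s_t)<J_t(s_t)$, so it survives because $s_t$ does. The vectors $A^jB=(1,j,\dots)^{\mathsf T}$ are nonzero and distinct. Hence $n$ such indices $i$ would give $n+1$ survivors at time $t_2$.
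\end{proof}

\subsubsection{Escape to infinity}
For $0<\gamma<1$, let $\CC_\gamma$ be the set of $z\in\R^m$ such that $z^{(1)}>0$ and
\[
\gamma\le\frac{z^{(i)}}{(z^{(1)})^i}\le\frac1\gamma\quad(1<i<m),\qquad0\le\frac{z^{(m)}}{(z^{(1)})^m}\le\frac1\gamma .
\]
The next lemma is deterministic, so it applies to lines selected using the future. It is proved in Section \ref{app2}.

\begin{lemma}\label{swing}
For every sufficiently small $\gamma$ there are $\Theta,\ep>0$ with the following property. Suppose that an infinite line has $z_t\in\pm\CC_\gamma$ and $\Lambda=|z_t^{(1)}|\geq1/\ep$, and that
\[
|N_{t+j}|\le\ep\Lambda,\qquad|\xi_t+\dots+\xi_{t+j-1}|\le\ep\Lambda\qquad(1\le j\le\Theta\Lambda).
\]
Then for some $t'\in(t,t+\Theta\Lambda]$ we have $z_{t'}\in\mp\CC_\gamma$, $|z_{t'}^{(1)}|\geq\frac32\Lambda$, and $|z_j|\geq\ep\Lambda$ for $t\le j\le t'$.
\end{lemma}

\begin{proposition}\label{escape}
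Almost surely, $d_k\to\infty$.
\end{proposition}
\begin{proof}
By L\'evy's zero-one law, it suffices to find for each $d$ a constant $c_d>0$ such that $\Prob(d_t\to\infty\mid\FF_k)\geq c_d$ on $\{d_k\le d\}$, for every $k$. Fix $\gamma<M^{1-m}/m!$ as in Lemma \ref{swing}, and put $\ep_1=\ep/(4+6\Theta)$. For constants $T$ and $N_*$ consider the events
\begin{align*}
\mathcal E_1&=\{U_{t-1}=0\text{ and }N_t\geq N_*\text{ for }k<t\le k+T\},\\
\mathcal E_2&=\{|N_t|\le\ep_1(t-k)\text{ and }|\xi_{k+T}+\dots+\xi_{t-1}|\le\ep_1(t-k)\text{ for }t>k+T\}.
\end{align*}
They are independent of each other and of $\FF_k$, and their probabilities do not depend on $k$. The first has positive probability. By the strong law of large numbers, so does the second if $T$ is large.

Suppose that $d_k\le d$ and that both events occur, and take an infinite line. If $N_*$ is large in terms of $d$ and $T$, Lemma \ref{relay} shows that all but at most $n-1$ of $u_k,\dots,u_{k+T-1}$ equal $M$. Thus $z^{(i)}_{k+T}=MT^i/i!+O_d(T^{i-1})$. For large $T$, this point lies in $\CC_\gamma$ and its first coordinate is $\Lambda_0\geq T/2\geq1/\ep$.

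Apply Lemma \ref{swing} repeatedly from $t_0=k+T$. It gives times $t_i$ and amplitudes $\Lambda_i=|z^{(1)}_{t_i}|$ with $\Lambda_{i+1}\geq\frac32\Lambda_i$ and $t_{i+1}-t_i\le\Theta\Lambda_i$. At each stage $t_i+\Theta\Lambda_i-k\le(2+3\Theta)\Lambda_i$, so $\mathcal E_2$ supplies the hypotheses of the lemma. Therefore $d_t\geq|z_t|\to\infty$.
\end{proof}

\subsubsection{The survivors stay together}
Two survivors can compete only if their residuals have nearly the same modulus. The precise statement, proved in Section \ref{app3}, is the following.

\begin{lemma}\label{pair}
Let $L=4m(n+m)$. For every $\nu$ there is $C_\nu$ with the following property. If $k>L$ and $|N_t|\le\nu$ for $k-L\le t\le k$, then the errors $z,z'$ of any two survivors at time $k$ satisfy $\min(|z-z'|,|z+z'|)\le C_\nu$.
\end{lemma}

It remains to exclude survivors lying symmetrically on the two sides of the true state.

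\begin{proposition}\label{together}
Condition (\ref{tight}) holds.
\end{proposition}
\begin{proof}
Fix $\nu$, then an integer $L'$, and then a large $\Lambda$. Consider the event on which
\begin{itemize}
\item[(a)] $|N_t|\le\nu$ on $[k-L,k]$ and on $[k-L'-L,k-L']$;
\item[(b)] $|N_t|\le L'$ on $[k-L',k]$;
\item[(c)] $\big|\sum_{t=k-L'}^{k-1}(M-2U_t)\big|>2C_\nu+4mnM$;
\item[(d)] $d_k\geq\Lambda$.
\end{itemize}
We claim that $\diam\LL_k\le2C_\nu$ on this event. Take a line with $|z_k|=d_k$, and suppose that another line has $|z_k-z_k'|>C_\nu$. By Lemma \ref{pair}, $|z_k+z'_k|\le C_\nu$. Then $|z_k-z'_k|\geq2\Lambda-C_\nu$, so for large $\Lambda$ the two lines are more than $C_\nu$ apart at time $k-L'$ too. Lemma \ref{pair} now gives $|z_{k-L'}+z'_{k-L'}|\le C_\nu$. Looking at first coordinates, we get
\begin{equation}\label{mirror}
\Big|\sum_{t=k-L'}^{k-1}(u_t+u'_t-2U_t)\Big|\le2C_\nu .
\end{equation}
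On $(k-L',k]$ the residuals of the two lines are $\pm\pi_{z_k}(t-k)+O_{L',\nu}(1)$. For large $\Lambda$, interpolation shows that they have opposite signs and modulus at least $C_1L'^{\,m-1}$, except at no more than $m-1$ times. The remaining times form at most $2m-1$ runs on which $\pi_{z_k}(t-k)$ has constant sign. Applying Lemma \ref{relay} to both lines on each run, we find $u_t+u'_t=M$ with at most $4mn$ exceptions. Then (\ref{mirror}) contradicts (c), which proves the claim.

The probability of (d) tends to one as $k\to\infty$, by Proposition \ref{escape}. Those of (b) and (c) tend to one as $L'\to\infty$, the latter by the central limit theorem. Hence
\[
\limsup_k\Prob(\diam\LL_k>2C_\nu)\le2(L+1)\Prob(|N_1|>\nu),
\]
and we let $\nu\to\infty$.
\end{proof}

Theorem \ref{T2} follows from Lemma \ref{crit} and Propositions \ref{escape} and \ref{together}.\qed

\section{Appendix}
\subsection{Proof of Proposition \ref{avg}}\label{app1}
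All estimates are uniform in the initial state and in $\sigma\le\sigma_0$. We call a quantity \emph{negligible} if it is $O(v^{-j})$ for every $j$, and an event negligible if its probability is. Up to time $T$, both $|V_k|$ and $|W_k|$ are bounded by a power of $v$. Negligible events can therefore be discarded in the expectations below.

\medskip\noindent\textbf{Step 1: confinement of the energy.}
For $k<\theta$ we have $V_k^2+2a_kW_k=v^2+O(v^{8/5})$, and so
\begin{equation}\label{speed}
|V_k|\le(1+o(1))v,\qquad W_k=O(v^2),\qquad|V_k|=v+O(v^{3/5}+|W_k|/v).
\end{equation}
In particular $H_{k+1}-H_k=O(v)$, which gives $|\Delta|\le2v^{8/5}$.

We need a counting estimate. Let $(Z_k)$ satisfy $Z_k=W_k+o(v^2)$ and $Z_{k+1}-Z_k=V_k+o(v)$, and let $v\le\Lambda\le v^{3/2}$. Split the times before $T\wedge\theta$ into $O(T/v)$ blocks of length at most $v/(4M)$. If $|Z_k|\le\Lambda$ at some time of a block, then $|V_k|=(1+o(1))v$ by (\ref{speed}). So $Z$ is monotone on that block, with steps at least $v/2$. Hence
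\begin{equation}\label{count}
\text{each block contains $O(\Lambda/v)$ times with $|Z_k|\le\Lambda$.}
\end{equation}
Call $k$ \emph{near} if $|W_k|\le2v$. There are $O(T/v)$ near times before $T\wedge\theta$.

Call step $k$ \emph{saturated} if $E_k=-a_k-\xi_k$. Outside a negligible event, $|N_k|\le\sqrt v$ for all $k\le T$. By (\ref{sat}), every step with $|W_k|\geq2\sqrt v$ is then saturated. Let $I_k=\one\{a_{k+1}\ne a_k\}$; for $k<\theta$ it vanishes unless $k$ is near. From (\ref{VW}),
\begin{equation}\label{dH}
H_{k+1}-H_k=V_k(E_k+a_k)+\tfrac12E_k^2+(1+h)a_kE_k+M|W_{k+1}|I_k .
\end{equation}
This equals $-V_k\xi_k+O(1)+O(v)\one\{k\text{ near}\}$. Therefore
\begin{equation}\label{mart}
H_k-H_0=-\sum_{j<k}V_j\xi_j+O(T)\qquad(k\le T\wedge\theta).
\end{equation}
The sum, stopped at $\theta$, is a martingale with increments $O(v)$. By Azuma's inequality, its modulus exceeds $v^{8/5}/2$ by time $T$ with probability at most $2\exp(-cv^{3/20})$. So $\{\theta\le T\}$ is negligible. The pathwise statements below refer to the event where $\theta>T$ and the noise bound holds.

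\medskip\noindent\textbf{Step 2: the second moment.}
By (\ref{mart}), $\E\Delta^2=\beta\sum_{k<T}\E V_k^2+O(vT^{3/2})$. Since unsaturated steps have $W_k=O(v)$, every step satisfies
\[
V_{k+1}W_{k+1}-V_kW_k=V_k^2+E_kW_k+O(v)=\tfrac32V_k^2-H_k-\xi_kW_k+O(v).
\]
Summing and taking expectations gives $\frac32\sum_{k<T}\E V_k^2=TH_0+O(v^3+Tv^{8/5})$. The formula for $\E\Delta^2$ follows.

\medskip\noindent\textbf{Step 3: the mean.}
We correct the energy by a term of size $O(v)$:
\[
F_k=H_k+\big(h(M-2\mu)-\tfrac12a_k\big)V_k .
\]
When $I_k=1$, $V_{k+1}$ has the sign of $a_{k+1}-a_k$. By (\ref{dH}), a saturated step therefore satisfies
\begin{align*}
F_{k+1}-F_k={}&-V_k\xi_k+\tfrac12(a_k+\xi_k)^2-\big((h+\tfrac12)a_k+h(M-2\mu)\big)(a_k+\xi_k)\\
&+M\big(|W_{k+1}|-\tfrac12|V_{k+1}|\big)I_k .
\end{align*}
For every $k$, saturated or not, call $\zeta_k$ the first line of the right-hand side. Both values of $a_k$ satisfy $a_k(a_k+M-2\mu)=\mu(M-\mu)$, so
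\[
\E[\zeta_k\mid\FF_k]=\tfrac12\beta-ha_k(a_k+M-2\mu)=\kappa .
\]
To handle the second line, put $\delta=v^{-1/5}$ and
\[
\chi_k=-\sgn(V_k)\frac{W_k}v,\qquad\psi(x)=(\tfrac12-x)\one_{[0,1]}(x),\qquad\mathcal B=[-\delta,\delta]\cup[1-\delta,1+\delta].
\]
At a near time, (\ref{speed}) gives $-\sgn(V_k)W_{k+1}=v(\chi_k-1)+O(v^{3/5})$. So if $\chi_k\notin\mathcal B$, the step is saturated and $I_k=\one_{[0,1]}(\chi_k)$. Thus, for all $k<T$,
\[
F_{k+1}-F_k=\zeta_k+Mv\psi(\chi_k)+O(v)\one_{\mathcal B}(\chi_k)+O(v^{3/5})\one\{k\text{ near}\}.
\]
We will show that
\begin{equation}\label{equi}
\sum_{k<T}|\E\phi(\chi_k)|=O(1)\qquad\text{for }\phi=\psi\text{ and for }\phi=\one_{\mathcal B}.
\end{equation}
This gives $\E\Delta=\kappa T+O(v)$, which is the required formula.

\medskip\noindent\textbf{Step 4: equidistribution of the overshoot.}
Let $q=\lceil v^{4/5}\rceil$. By (\ref{count}), the times $k<q$ contribute $O(1)$ to (\ref{equi}). For $k\ge q$ we have
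\[
W_k=W_{k-q}+qV_{k-q}+\sum_{i=1}^q(i+h)E_{k-i}.
\]
Let $\omega=\sgn W_{k-q}$, $a^+=\mu$ and $a^-=\mu-M$. Consider the \emph{frozen} trajectory, which starts from $D_{k-q}$ and uses the errors $-a^\omega-\xi_j$ for $q$ steps. Its last value of $W$ is $Z_k^\omega-\Xi_k$, where
\[
Z_k^\pm=W_{k-q}+qV_{k-q}-a^\pm\sum_{i=1}^q(i+h),\qquad\Xi_k=\sum_{i=1}^q(i+h)\xi_{k-i}.
\]
Put $\bar\chi_k=\omega(Z_k^\omega-\Xi_k)/v$.

We claim that $\chi_k=\bar\chi_k$ if either of them lies in $[-\frac12,2]$. In both cases $W_{k-q}=O(qv)=o(v^2)$, so $|V_{k-q}|=(1+o(1))v$. Along both trajectories, $W$ moves by $V_{k-q}+o(v)$ at each of the $q$ steps. The trajectory in question ends within $2v$ of zero, so $\omega=-\sgn V_{k-q}=-\sgn V_k$, and along it $\omega W_j\ge v/3$ for $k-q\le j<k$. A true step from such a point is saturated with sign $\omega$. By induction the two trajectories coincide, which proves the claim. We may thus replace $\chi_k$ by $\bar\chi_k$ in (\ref{equi}).

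The variable $\Xi_k$ is independent of $\FF_{k-q}$, and its standard deviation is of order $q^{3/2}\asymp v^{6/5}$. The third absolute moments of its summands add up to $O(q^4)$. By the Berry--Esseen theorem, its distribution function is within $O(q^{-1/2})=O(v^{-2/5})$ of the Gaussian one with the same mean and variance. Since $\phi$ has bounded total variation, replacing $\Xi_k$ by this Gaussian changes $\E[\phi(\bar\chi_k)\mid\FF_{k-q}]$ by $O(v^{-2/5})$. After the replacement, the conditional density of $\bar\chi_k$ is $O(v^{-1/5})$ and its derivative is $O(v^{-2/5})$. As $\mathcal B$ has length $4v^{-1/5}$ and $\int\psi=0$, both choices of $\phi$ give
\[
\E[\phi(\bar\chi_k)\mid\FF_{k-q}]=O(v^{-2/5}).
\]
By Hoeffding's inequality, this conditional expectation is negligible unless $|Z_k^\omega|\le v^{5/4}$. Now $Z^\pm_k=W_k+O(q^2)$ and $Z^\pm_{k+1}-Z^\pm_k=V_k+O(q)$. By (\ref{count}), the expected number of such $k$ is $O(v^{1/4}T/v)=O(v^{3/10})$. The times $k\geq q$ therefore contribute $O(v^{-1/10})$, and (\ref{equi}) follows.\qed

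\subsection{Proof of Lemma \ref{swing}}\label{app2}
We first study the limiting motion. Let $a\in\{\mu,M-\mu\}$, and let $x$ solve
\[
\dot x^{(1)}=-a,\qquad\dot x^{(i)}=x^{(i-1)}\ \ (i>1),\qquad x(0)\in\CC_\gamma,\quad x^{(1)}(0)=1 .
\]
Then $x^{(m)}(\tau)=\sum_{j<m}b_j\tau^j-a\tau^m/m!$, where $b_j=x^{(m-j)}(0)/j!\in[0,1/\gamma]$. Dividing by $\tau^m$ shows that this polynomial has a unique positive zero $\theta$. Moreover $\theta\le\Theta-1$, for a constant $\Theta$ depending only on $\gamma$, $m$ and the source. Differentiate $i$ times and use $a\theta^m/m!=\sum_jb_j\theta^j$. This gives
\begin{equation}\label{binom}
-\frac{\theta^i}{i!}\,x^{(m-i)}(\theta)=\sum_{j<m}\Big[\binom mi-\binom ji\Big]b_j\theta^j\qquad(1\le i<m).
\end{equation}
Every bracket lies in $[1,2^m]$. Hence $-x^{(i)}(\theta)/\theta^i\in[a/m!,\,2^ma]$ for $1\le i<m$, and these bounds do not involve $\gamma$. If $\gamma$ is small, the ratios $|x^{(i)}(\theta)|/|x^{(1)}(\theta)|^i$, $1<i<m$, thus lie strictly between $\gamma$ and $1/\gamma$. Taking $i=m-1$ in (\ref{binom}) and keeping only the term $j=m-1$, we also get
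\[
-x^{(1)}(\theta)\geq m-1\geq2 .
\]
This is where $m\geq3$ is used.

Suppose now that the lemma fails for these $\gamma$ and $\Theta$. Take counterexamples with $\ep\to0$, so that $\Lambda\to\infty$. We may assume $z_t\in\CC_\gamma$; in the other case replace $z$ by $-z$ and $\mu$ by $M-\mu$. The linearly interpolated paths $\tau\mapsto(\Lambda^{-i}z^{(i)}_{t+\tau\Lambda})_{i\le m}$ are uniformly bounded and Lipschitz on $[0,\Theta]$. A subsequence converges uniformly to a path $x$ with $x(0)\in\CC_\gamma$, $x^{(1)}(0)=1$ and $\dot x^{(i)}=x^{(i-1)}$ for $i>1$.

Since $c_m=1$, the residuals divided by $\Lambda^m$ converge uniformly to $x^{(m)}$. On a compact interval where $x^{(m)}>0$, Lemma \ref{relay} eventually applies, and together with the bound on the sums of the $\xi_j$ it gives $\dot x^{(1)}=-\mu$. Also $x^{(m)}>0$ just after time $0$, because $x^{(m)}(0)\geq0$ and $x^{(m-1)}(0)>0$. So $x$ is the motion studied above, up to time $\theta$.

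The function $x^{(m)}$ is $C^1$ and has negative derivative at $\theta$. For $\theta'$ slightly larger than $\theta$, the point $-x(\theta')$ is therefore in the interior of $\CC_\gamma$, we have $|x^{(1)}(\theta')|>\frac32$, and $x$ does not vanish on $[0,\theta']$. The set $\CC_\gamma$ is invariant under our rescaling. Hence $t'=t+\lfloor\theta'\Lambda\rfloor$ eventually satisfies all three conclusions, a contradiction.\qed

\subsection{Proof of Lemma \ref{pair}}\label{app3}
Let $(s_t)$ and $(s'_t)$ be the lines of the two survivors, and let $\Lambda=1+|z|+|z'|$. Constants may depend on $\nu$. A \emph{descendant} of $s_{t_0}$ is any state obtained from it by a sequence of inputs. For $k-L\le t_0\le t\le k$, every descendant of $s_{t_0}$ at time $t$ has residual $\pi_z(t-k)+O(1)$, and hence squared residual $\pi_z(t-k)^2+O(\Lambda)$. Put
\[
\Pi(t)=J_{k-L}(s_{k-L})+\sum_{j=k-L+1}^t\pi_z(j-k)^2,
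\]
and define $\widetilde\Pi$ in the same way from the second line. Both are polynomials in $t$ of degree at most $2m-1$. By (\ref{up}) and (\ref{down}), $J_t(s_t)=\Pi(t)+O(\Lambda)$ and $J_t(s'_t)=\widetilde\Pi(t)+O(\Lambda)$.

Fix $t_0\in[k-L,k-n]$. The state $s_{t_0}$ has more than $n$ descendants at time $t_0+n$. So there is a first time $t\in(t_0,t_0+n]$ at which some descendant $\tilde s$ is not in $\LL_t$. All earlier descendants survived, so $\tilde s$ is a discarded candidate. Using (\ref{up}) along a path to it,
\[
J_t(s'_t)\le J_t(\tilde s)\le\Pi(t)+O(\Lambda).
\]
Thus $Q=\widetilde\Pi-\Pi$ is at most $C\Lambda$ somewhere in every block of $n$ consecutive times in $(k-L,k]$. By symmetry, it is at least $-C\Lambda$ somewhere in every such block.

The polynomial $Q$ has at most $2m-1$ intervals of monotonicity. By the choice of $L$, it is monotone on $2n+2m$ consecutive times in $(k-L,k]$. Using the first $n$ and the last $n$ of them, we get $|Q|\le C\Lambda$ on the middle $2m$. Hence
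\[
Q(t)-Q(t-1)=\pi_{z'-z}(t-k)\,\pi_{z'+z}(t-k)
\]
is $O(\Lambda)$ at $2m-1$ points. The product $\pi_{z'-z}\pi_{z'+z}$ has degree at most $2m-2$, so its coefficients are $O(\Lambda)$. By compactness, the norm of a product of polynomials of bounded degree is at least a constant times the product of their norms. Therefore $|z'-z|\,|z'+z|\le C\Lambda$. The larger factor is at least $(\Lambda-1)/2$, so the smaller one is bounded.\qed

\subsection{Proof of Proposition \ref{leak}}\label{app4}
Let $x$ be the delay variable, so that $\sum_jh_jx^j=P(x)/(1-x)^m$ with $P$ a polynomial of degree less than $m$. Pass the observations through the filter $G(x)=(1-x)^m/(1-\omega x)^m$, where $0<\omega<1$. The result is
\[
\widetilde Y_{k+1}=\sum_{j=0}^k\tilde h_jU_{k-j}+\widetilde N_{k+1},
\]
where $\tilde h_0=h_0$ and $\tilde h_j$ decays exponentially. The noise $\widetilde N_k$ is centered Gaussian with variance at most $\sigma^2\|G\|_2^2$. By bounded convergence on the unit circle, $\|G\|_2\to1$ as $\omega\to1$. Choose $\omega$ and $\eta\in(0,1)$ with $(1-\eta)^2/\|G\|_2^2\geq1-\delta/2$, and then $L$ with $M\sum_{j>L}|\tilde h_j|\le\eta|h_0|/2$.

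Let $\UE_k$ be the symbol nearest to
\[
\frac1{h_0}\Big(\widetilde Y_{k+1}-\sum_{j=1}^k\tilde h_j\UE_{k-j}\Big)=U_k+\Upsilon_k .
\]
All filters are rational of order at most $m$, so $O(m)$ registers suffice. The perturbation $\Upsilon_k$ depends only on the noise and on earlier inputs. The decision is correct if $U_k=M$ and $\Upsilon_k\geq0$, or if $U_k=0$ and $\Upsilon_k\le0$. So, whatever the past, a block of $L$ decisions is correct with probability at least $p=\min(p_0,p_M)^L$. After such a block, and also from time $0$, decisions remain correct as long as $|\widetilde N_t|<(1-\eta)|h_0|/2$. Looking back over $i$ blocks, we obtain
\[
\Prob(\UE_k\neq U_k)\le(1-p)^i+2(iL+1)\exp\big(-(1-\delta/2)h_0^2/(8\sigma^2)\big).
\]
The choice $i=\lceil\sigma^{-3}\rceil$ proves the claim.\qed

\end{document}
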